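\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{A R\'enyi area law implies efficient state learnability\\ from spliced measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given the expectation values of some measurements on an unknown quantum state, one would like to predict the values of others in polynomial time. Yoganathan stated that this is possible for pure states of polynomial Schmidt rank across every bipartition, under measurements that create little entanglement. We show that the statement fails even for computational basis states unless $\mathsf{NP}=\mathsf{RP}$, and we replace it with a theorem about a much larger class of states. Our learner also receives approximate values of \emph{splices}, which join the left part of one training measurement to the right part of another. With this data it learns in polynomial time every $n$-qubit state, pure or mixed, whose R\'enyi mutual information of some fixed order $\alpha>1$ is $O(\log n)$ across the $n-1$ cuts of a line. The measurements may come from any distribution or from an adversary. Under standard assumptions the threshold $\alpha>1$ is sharp, the extra data cannot be omitted, and the hypothesis cannot be required to be a quantum state.
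\end{abstract}

\section{Introduction}

An experimenter rarely needs the whole density matrix of a state. It is usually enough to predict the measurements that will actually be made. Aaronson \cite{Aar07} proved that $O(n)$ examples suffice to predict most measurements from any fixed distribution on an $n$-qubit state. A similar bound holds for the number of mistakes when an adversary picks the measurements \cite{ACH18}. In both cases the general algorithm takes exponential time.

Rocchetto \cite{Roc18} gave a polynomial-time learner for stabiliser states. Yoganathan \cite{Yog19} asked which other classically simulable states can be learned, and proposed a sufficient condition called efficient invertibility. The principal application \cite[Theorem 2]{Yog19} says that pure states of polynomial Schmidt rank across every bipartition are efficiently learnable under low Schmidt rank measurements. It is still quoted as a basic positive result in this model \cite{BMEL25}. Its proof reduces learning to a system of polynomial equations, but does not bound the cost of solving that system. We show that the gap cannot be closed unless $\mathsf{NP}=\mathsf{RP}$.

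What, then, must be added to the data to make weakly correlated states learnable? We show that it is enough to recombine the training measurements once. A \emph{splice} consists of the part of one training measurement to the left of a qubit, a Pauli operator on that qubit, and the part of a second training measurement to its right. Splices can be estimated on single copies of the state by measurements that again have low Schmidt rank. Splices of Pauli strings are Pauli strings.

With this data the assumptions on the state can be weakened a great deal. Our main result, Theorem~\ref{thm:main}, asks only that the R\'enyi mutual information of some order $\alpha>1$ be $O(\log n)$ across each cut of the line. The state may be mixed, may have exponential rank across these cuts, and need not be determined by its local marginals. We depart from the model of \cite{Yog19} in two ways: we use splices, and our hypothesis is a prediction rule that need not come from a density matrix. Theorems~\ref{thm:fail} and~\ref{thm:nostate} show that neither departure can simply be undone. Theorem~\ref{thm:vn} shows that the result fails at $\alpha=1$.

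The closest positive results concern tomography. Pure matrix product states can be reconstructed if the learner may choose entangling measurements freely \cite{CPF10}, even agnostically \cite{BBK25,CC26}. In that setting one obtains a state, which is more than we offer. For mixed states, efficient algorithms use further structure, such as well-conditioned reconstruction from local marginals \cite{BGCP13,FGL23} or a shallow, locally reversible preparation \cite{HKK26}. No tomography algorithm can cover our class, since it contains doubly exponentially many well-separated states.

Our method has classical ancestors. Tables indexed by prefixes and suffixes are the basis of automata learning \cite{Ang87,BBB00}. The nearest work is that of Golowich, Liu and Shetty \cite{GLS25}, who learn sequence models whose tables are approximately of low rank. We borrow their ideas of solving a convex program for each prediction and of measuring progress with an elliptical potential (see also \cite{APS11}). Their guarantee needs the error of the rank-$r$ approximation to be below a large inverse power of $r$. The error we can extract from an area law is about $r^{-(\alpha-1)/\alpha}$ for $\alpha\le2$, so even losing a factor $\sqrt r$ would leave nothing. The main technical point of this paper is an error tolerance that does not depend on $r$. It combines a minimax prediction rule with the Hilbert space structure of quantum correlations.

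\subsubsection*{Organisation}

Section~\ref{sec:prelims} defines the learning models and states the obstruction. Section~\ref{sec:cond} gives our condition and the learning algorithm. Section~\ref{sec:rank} applies it to slightly entangled states, and Section~\ref{sec:area} to states obeying an area law. The hardness results are proved in the Appendix.

\section{Efficient learnability and its limits}\label{sec:prelims}

We have $n\ge2$ qubits on lines $1,\dots,n$, and \emph{cut $t$} separates the first $t$ lines from the others. A two-outcome measurement is described by its $\pm1$-valued observable $O$, and descriptions have a fixed polynomial length. The unknown state is $\rho$, and we write $f(V)=\Tr(\rho V)$ for any operator $V$. The \emph{label} of $O$ is $f(O)$. A contraction is an operator of norm at most $1$. The trace norm is $\|\cdot\|_1$, and $\|\cdot\|_2$ is the Euclidean or Hilbert--Schmidt norm.

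\begin{definition}
\textit{(Low Schmidt rank measurements \cite{Yog19})} The class $\Mm_D$ consists of the observables $U^\dagger Z_jU$, where $U$ is a circuit of one- and two-qubit gates in which at most $D$ two-qubit gates act on or across any line.
\end{definition}

Every non-identity Pauli string lies in $\Mm_2$. The simulation algorithms of \cite{Vid03,Joz06} take time exponential in $D$, so the simulable range is $D=O(\log n)$. In \cite{Yog19} $D$ may be polynomial, but this admits every polynomial-size circuit, and prediction is then $\mathsf{BQP}$-hard even for the state $|0^n\rangle$. Our negative results use $D=2$, so they apply on either reading.

\begin{definition}\label{def:states}
\textit{(Learnable by states \cite{Yog19})} A class $\Cc$ is efficiently learnable by states under $\Mm$ if there are two classical algorithms as follows. The first receives $\eta>0$ and $O_1,\dots,O_m\in\Mm$, labelled by some $\rho\in\Cc$. In time $\poly(n,m,1/\eta)$ it describes a state $\sigma$ with $|\Tr(\sigma O_i)-f(O_i)|\le\eta$ for all $i$. The second computes $\Tr(\sigma O)$ from this description in polynomial time, for any $O\in\Mm$.
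\end{definition}

If only the predictions matter, one can ask for less.

\begin{definition}\label{def:rules}
\textit{(Learnable by prediction rules)} A class $\Cc$ is efficiently learnable by prediction rules under $\Mm$ if a classical algorithm does the following for every $\rho\in\Cc$ and every distribution on $\Mm$. From independent labelled examples it produces a function $h$ which, with probability at least $1-\beta$, satisfies
\[
\Pr_O\big[\,|h(O)-f(O)|>\eps\,\big]\le\gamma .
\]
Producing and evaluating $h$ take time $\poly(n,1/\eps,1/\gamma,\log(1/\beta))$.
\end{definition}

A pure state is \emph{$L$-entangled} if its Schmidt rank is at most $L$ across every bipartition. Theorem 2 of \cite{Yog19} asserts that such states satisfy Definition~\ref{def:states} when $L$ is polynomial. Already for $L=1$, both definitions are out of reach.

\begin{theorem}\label{thm:fail}
Let $\Cc$ be the class of computational basis states.
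\begin{enumerate}
\item[(a)] If $\Cc$ is efficiently learnable by states under $\Mm_2$, then $\mathsf{NP}=\mathsf{RP}$.
\item[(b)] If there are pseudorandom functions in uniform $\mathsf{NC}^1$, then $\Cc$ is not efficiently learnable by prediction rules under $\Mm_2$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. No bound on entanglement can therefore be sufficient by itself.

\section{Splicing and compressibility}\label{sec:cond}

Our condition has two parts: the measurements can be cut into pieces, and the correlations of the state between pieces can be compressed.

\begin{definition}
\textit{(Chain)} A chain of width $K$ for $O$ is a family of one-qubit operators $W^t_{ab}$, with $1\le t\le n$, $a\in\Lambda_{t-1}$ and $b\in\Lambda_t$, where $|\Lambda_t|\le K$ and $|\Lambda_0|=|\Lambda_n|=1$. Its \emph{heads} $A^t_a$ and \emph{tails} $B^t_a$ at cut $t$ are defined by $A^0=B^n=1$ and
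\begin{equation}\label{eq:chain}
A^t_b=\sum_a A^{t-1}_a\otimes W^t_{ab},\qquad B^{t-1}_a=\sum_b W^t_{ab}\otimes B^t_b .
\end{equation}
We require that $A^n=B^0=O$, and that all the $W^t_{ab}$, heads and tails are contractions. A class $\Mm$ has width $K$ if each member comes with such a chain, computable in time $\poly(n,K)$.
\end{definition}

\begin{definition}
\textit{(Splice)} A splice of $O_1,\dots,O_m$ is an operator $A\otimes P\otimes B$, where $A$ is a head of some $O_i$ at cut $t-1$, $P\in\{\id,X,Y,Z\}$ acts on line $t$, and $B$ is a tail of some $O_j$ at cut $t$. A class is \emph{efficiently learnable from splices} if Definition~\ref{def:rules} holds for a learner that also receives the values of $f$ on the splices of its examples, to an inverse polynomial accuracy of its choice.
\end{definition}

There are at most $4nm^2K^2$ splices, and they can be listed before any label is seen. For a Pauli string we always use the chain of width one given by its tensor factors.

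\begin{definition}
\textit{(Compressible state)} The state $\rho$ is $(r,\delta)$-compressible if the following holds at every cut. For any contractions $A_1,\dots,A_p$ to the left of the cut and $B_1,\dots,B_q$ to its right, the \emph{table} $[f(A_i\otimes B_j)]_{ij}$ is within $\delta\sqrt{pq}$ in trace norm of a matrix of rank at most $r$.
\end{definition}

\begin{theorem}\label{thm:general}
Let $\Mm$ have width $K$, let $0<\eps\le1$, let $r$ be a positive integer, and put
\[
\delta=\frac{\eps}{128n^2K^3},\qquad k_*=\Big\lceil16nr\ln\frac{256n^2rK^3}{\eps}\Big\rceil,\qquad \nu=\frac{\eps}{64nk_*K^3}.
\]
Let $\rho$ be $(r,\delta)$-compressible. Suppose labels are supplied with arbitrary errors of size at most $\eps/8$, and values of splices with arbitrary errors of size at most $\nu$. There is a deterministic classical learner with the following properties.
\begin{enumerate}
\item[(a)] Given any labelled $O_1,\dots,O_m\in\Mm$, it finds in time $m\cdot\poly(n,r,K,1/\eps)$ a rule $h$ with $|h(O_i)-f(O_i)|\le\eps$ for all $i$. It uses the splices of at most $k_*$ examples. The size and evaluation time of $h$ are $\poly(n,r,K,1/\eps)$.
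\item[(b)] If the $O_i$ are drawn independently from a distribution and $m\ge k_*+\gamma^{-1}\big(k_*\ln(m+1)+\ln(1/\beta)\big)$, then with probability at least $1-\beta$ we have $\Pr_O[|h(O)-f(O)|>2\eps]\le\gamma$.
\item[(c)] If measurements arrive one at a time in any order, each label being revealed after the prediction, then at most $k_*$ predictions have error above $\eps$.
\end{enumerate}
\end{theorem}

Note that $\delta$ does not depend on $r$. We first describe the prediction rule and then prove two lemmas about it.

The learner stores a list $S$ of measurements. For $1\le t<n$, let $\Aa_t$ and $\Bb_t$ list their heads and tails at cut $t$, and let $\Aa_0=\Bb_n=(1)$. Consider a new measurement $O$ with chain $W$, heads $A^t_a$ and tails $B^t_a$. For each $1\le t<n$ and $a\in\Lambda_t$, one player proposes a substitute for the head and another a substitute for the tail:
\[
\hat A^t_a=\sum_{C\in\Aa_t}x^t_a(C)\,C,\qquad \hat B^t_a=\sum_{C\in\Bb_t}y^t_a(C)\,C,\qquad \|x^t_a\|_2\le1,\quad\|y^t_a\|_2\le1 .
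\]
The coefficients are complex, and $\hat A^0=\hat B^n=1$. Define
\begin{equation}\label{eq:game}
F(\hat A,\hat B)=\sum_{t=1}^{n}\sum_{a,b}f\big(\hat A^{t-1}_a\otimes W^t_{ab}\otimes\hat B^t_b\big)-\sum_{t=1}^{n-1}\sum_a f\big(\hat A^t_a\otimes\hat B^t_a\big).
\end{equation}
The ideal prediction is
\[
v_S(O)=\min_x\max_y\ \re F(\hat A,\hat B).
\]

To analyse it we use two tables of exact values of $f$ at each cut $1\le t<n$.
\begin{itemize}
\item $M_t$ has rows $\Aa_t$. Its columns are $\Bb_t$ together with all $P\otimes C$, for $P$ a Pauli operator and $C\in\Bb_{t+1}$.
\item $M'_t$ has columns $\Bb_t$. Its rows are $\Aa_t$ together with all $C\otimes P$, for $C\in\Aa_{t-1}$.
\end{itemize}
Put $\tau=\eps/(4nK^2)$. A head $A^t_a$ of $O$ defines a row $z$ of values against the columns of $M_t$. Call the head \emph{covered} if $\|z-xM_t\|_2\le\tau$ for some $x$ with $\|x\|_2\le1$. Likewise a tail defines a column $z$ against the rows of $M'_t$, and is covered if $\|z-M'_ty\|_2\le\tau$ for some $y$ with $\|y\|_2\le1$.

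\begin{lemma}\label{lem:game}
If all heads and tails of $O$ at the cuts $1\le t<n$ are covered, then $|v_S(O)-f(O)|\le\eps/2$.
\end{lemma}

\begin{proof}
Insert the true heads in \eqref{eq:game}. By \eqref{eq:chain}, the terms with $t<n$ cancel, so $F(A,\hat B)=f(O)$ for every $\hat B$. If instead we insert the true tails, term $t$ of the first sum cancels term $t-1$ of the second for each $t\ge2$. So $F(\hat A,B)=f(O)$ for every $\hat A$.

Build $\hat A$ from the vectors that cover the heads. For every admissible $\hat B$,
\[
F(\hat A,\hat B)-F(A,\hat B)=\sum_{t=1}^{n-1}\sum_a f\Big((\hat A^t_a-A^t_a)\otimes\Big(\sum_bW^{t+1}_{ab}\otimes\hat B^{t+1}_b-\hat B^t_a\Big)\Big).
\]
The Pauli coefficients of a one-qubit contraction have Euclidean norm at most $1$. Hence the second tensor factor is a combination of the operators indexing the columns of $M_t$, with coefficient vector of norm at most $K+1\le2K$. By Cauchy--Schwarz each summand has modulus at most $2K\tau$, and the total is at most $2nK^2\tau=\eps/2$. Thus $v_S(O)\le f(O)+\eps/2$.

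Now build $\hat B$ from the vectors that cover the tails. For every admissible $\hat A$,
\[
F(\hat A,\hat B)-F(\hat A,B)=\sum_{t=1}^{n-1}\sum_b f\Big(\Big(\sum_a\hat A^{t-1}_a\otimes W^t_{ab}-\hat A^t_b\Big)\otimes(\hat B^t_b-B^t_b)\Big).
\]
The same estimate, with $M'_t$ in place of $M_t$, bounds this by $\eps/2$. Thus $v_S(O)\ge f(O)-\eps/2$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\rho$ be as in Theorem~\ref{thm:general}. Start with $S$ empty, and repeatedly append some $O\in\Mm$ with $|v_S(O)-f(O)|>\eps/2$. This can be done at most $k_*$ times.
\end{lemma}

\begin{proof}
For a matrix $M$ with singular values $s_1\ge s_2\ge\cdots$, put
\[
\Phi(M)=\sum_j\ln(1+s_j^2/\tau^2)=\ln\det(\id+M^\dagger M/\tau^2)=\ln\det(\id+MM^\dagger/\tau^2).
\]
Appending rows or columns never decreases $\Phi$. Let $\Psi=\sum_{t=1}^{n-1}(\Phi(M_t)+\Phi(M'_t))$, which is initially $0$.

We claim that each step raises $\Psi$ by at least $\ln2$. By Lemma~\ref{lem:game}, the appended measurement has an uncovered head or tail. Suppose it is a head, with row $z$ against $M=M_t$. The case of a tail is the transpose. Put
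\[
G=\tau^2\id+M^\dagger M,\qquad x=zG^{-1}M^\dagger .
\]
Then $z-xM=\tau^2zG^{-1}$, and so
\[
zG^{-1}z^\dagger=\|x\|_2^2+\tau^{-2}\|z-xM\|_2^2>1,
\]
because the head is not covered. Appending $z$ to $M$ multiplies $\det G$ by $1+zG^{-1}z^\dagger>2$. The resulting matrix is a submatrix of the new $M_t$, which proves the claim.

Next we bound $\Psi$ after $k\ge1$ steps. Each table $M$ has one side of length at most $kK$ and the other at most $5kK$. Its entries have modulus at most $1$, so its singular values are at most $3kK$. By compressibility there is a matrix $M_0$ of rank at most $r$ with $\|M-M_0\|_1\le3\delta kK$. Weyl's inequality $s_{r+j}(M)\le s_j(M-M_0)$ gives $\sum_{j>r}s_j(M)\le3\delta kK$. Applying $\ln(1+u^2)\le u$ to these singular values, we get
\[
\Phi(M)\le2r\ln(4kK/\tau)+3\delta kK/\tau .
\]
There are fewer than $2n$ tables, and $6nK\delta/\tau=3/16$. Therefore
\[
k\ln2\le4nr\ln(4kK/\tau)+3k/16 .
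\]
Since $\ln2-3/16>1/2$, we have $k\le a\ln(bk)$ with $a=8nr$ and $b=16nK^3/\eps$. Finally $\ln(bk)\le\ln(2ab)+k/(2a)$, so $k\le2a\ln(2ab)\le k_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We first show that if $|S|=k\le k_*$, the learner can compute a number $h_S(O)$ within $\eps/8$ of $v_S(O)$. For $k=0$ we have $v_S=0$. For $k\ge1$, each $x^t_a$ and $y^t_a$ has $\ell_1$ norm at most $\sqrt{kK}$. Expand each $W^t_{ab}$ in Pauli operators, with coefficients of $\ell_1$ norm at most $2$. Each term in the first sum of \eqref{eq:game} becomes a combination of values of splices of $S$, with coefficients of $\ell_1$ norm at most $2kK$. The same holds in the second sum, with bound $2kK^2$, after one application of \eqref{eq:chain} to the stored heads. The two sums have at most $nK^2$ and $nK$ terms. Using the supplied values of the splices therefore changes $F$ by at most $4nkK^3\nu\le\eps/16$, uniformly in $x$ and $y$.

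The approximate $F$ is affine in $x$ and affine in $y$. The maximum of its real part over $y$ is an affine function of $x$ plus a sum of Euclidean norms of affine functions of $x$. This is an explicit convex function with polynomial Lipschitz constant on a product of at most $nK$ unit balls. Projected subgradient descent finds its minimum to within $\eps/16$ in time $\poly(n,k,K,1/\eps)$. This defines $h_S(O)$.

The learner starts with $S$ empty and proceeds as follows.
\begin{enumerate}
\item Look for an example $O_i$ whose supplied label differs from $h_S(O_i)$ by more than $3\eps/4$.
\item If there is one, append it to $S$, read the values of the new splices, and return to step 1.
\item Otherwise output $h=h_S$.
\end{enumerate}
An appended example has $|v_S(O_i)-f(O_i)|>3\eps/4-\eps/8-\eps/8=\eps/2$. By Lemma~\ref{lem:count} and induction, $|S|$ never exceeds $k_*$. This proves (a). For (c), apply the same test to each measurement as it arrives. Every error above $\eps$ causes a measurement to be appended.

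For (b) we use sample compression \cite{LW86}. On termination $|v_S(O_i)-f(O_i)|\le\eps$ for all $i$. The function $v_S$ depends only on $\rho$ and $S$, and not on the errors in the data. Call $S$ bad if $\Pr_O[|v_S(O)-f(O)|>\eps]>\gamma$. Fix a sequence of at most $k_*$ indices. The probability that it selects a bad $S$ for which $v_S$ is within $\eps$ of $f$ on all the other examples is at most $e^{-\gamma(m-k_*)}$. There are at most $(m+1)^{k_*}$ such sequences, so the final list is bad with probability at most $\beta$. As $|h-v_S|\le\eps/8$ everywhere, (b) follows.
\end{proof}

\section{Slightly entangled states are efficiently learnable from splices}\label{sec:rank}

We now check the two parts of the condition. For the measurements we expand each gate into product operators, as in \cite{Joz06}.

\begin{lemma}\label{lem:circuit}
The class $\Mm_D$ has width $K=256^D$. Each splice is a known scalar of modulus at most $1$ times a unitary circuit with at most $2D$ two-qubit gates on or across any line.
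\end{lemma}

\begin{proof}
View $O=U^\dagger Z_jU$ as a circuit. It has at most $2D$ two-qubit gates on or across each line. Expand each of them as $\sum_{P,Q}g_{PQ}\,P\otimes Q$ over pairs of Pauli operators, with $P$ on the left line. Unitarity gives $|g_{PQ}|\le1$. Let $\Lambda_t$ be the set of assignments of a pair $(P,Q)$ to every gate that crosses cut $t$. Then $|\Lambda_t|\le16^{2D}$.

Set $W^t_{ab}=0$ if $a$ and $b$ disagree on a gate that crosses both cuts $t-1$ and $t$. Otherwise let $W^t_{ab}$ be the time-ordered product of the following operators: the one-qubit gates on line $t$; the factor $P$ specified by $b$ for each gate whose left line is $t$; and the factor $g_{PQ}Q$ specified by $a$ for each gate whose right line is $t$.

The sum over $a$ in \eqref{eq:chain} reassembles exactly the gates whose right line is $t$. By induction, $A^t_b$ is the circuit on the first $t$ lines with each crossing gate replaced by its factor $P$. Similarly $B^t_b$ is the circuit on the other lines with each crossing gate replaced by $g_{PQ}Q$. Both claims follow.
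\end{proof}

The value of a splice can thus be estimated to within $\nu$, with failure probability $\beta$, by Hadamard tests on $O(\nu^{-2}\log(2/\beta))$ separate copies of $\rho$. These tests have low Schmidt rank if ancillas are allowed. Place an ancilla beside each line, prepare the ancillas in a GHZ state, and control each gate from an ancilla beside it. Then measure $X^{\otimes n}$ or $Y\otimes X^{\otimes(n-1)}$ on the ancillas. If consecutive one-qubit gates are merged first, this is a measurement in $\Mm_{O(D+1)}$ on $2n$ lines.

For the states we use Tsirelson's observation \cite{Tsi80} that quantum correlations are inner products of bounded vectors. The \emph{operator Schmidt rank} across a cut is the least number of tensor products needed to write an operator as a sum.

\begin{lemma}\label{lem:trace}
For any bipartite operator $\Delta$ and contractions $A_1,\dots,A_p$ and $B_1,\dots,B_q$, the matrix $[\Tr(\Delta(A_i\otimes B_j))]_{ij}$ has trace norm at most $\|\Delta\|_1\sqrt{pq}$. Its rank is at most the operator Schmidt rank of $\Delta$.
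\end{lemma}

\begin{proof}
By the singular value decomposition and the triangle inequality, it is enough to bound the norm when $\Delta=|u\rangle\langle v|$ for unit vectors $u,v$. The $(i,j)$ entry is then the inner product of $(A_i^\dagger\otimes\id)v$ with $(\id\otimes B_j)u$. So the matrix is a product of two matrices of Hilbert--Schmidt norms at most $\sqrt p$ and $\sqrt q$, and H\"older's inequality applies. For the rank, each tensor product in $\Delta$ contributes a matrix of rank at most one.
\end{proof}

\begin{theorem}\label{thm:rank}
Let $K=256^D$. Suppose that at each cut, $\rho$ is within $\eps/(128n^2K^3)$ in trace norm of an operator of operator Schmidt rank at most $r$ across that cut. Then the conclusions of Theorem~\ref{thm:general} hold under $\Mm_D$, with $k_*=O\big(nr(D+\log(nr/\eps))\big)$. In particular, $L$-entangled states with $L=\poly(n)$ are efficiently learnable from splices when $D=O(\log n)$.
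\end{theorem}

\begin{proof}
Lemma~\ref{lem:trace} shows that $\rho$ is $(r,\delta)$-compressible, and Lemma~\ref{lem:circuit} supplies the chains. A pure state of Schmidt rank $L$ has operator Schmidt rank $L^2$.
\end{proof}

One might hope that splices also restore Definition~\ref{def:states}. We prove in the Appendix that they do not.

\begin{theorem}\label{thm:nostate}
For some $L=O(n^3)$ the following holds. If $L$-entangled states are efficiently learnable by states under Pauli strings, even by a learner given the exact values of all splices of its examples, then $\mathsf{NP}=\mathsf{RP}$.
\end{theorem}

\section{Area-law states are efficiently learnable and simulable}\label{sec:area}

We now replace the rank assumption by a bound on information.

\begin{definition}
\textit{(R\'enyi mutual information)} For $\alpha>1$, the sandwiched R\'enyi divergence from a full-rank state $\sigma$ is
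\[
D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log_2\Tr\Big[\Big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha\Big].
\]
The mutual information $I_\alpha$ of $\rho$ across a cut is the infimum of $D_\alpha(\rho\|\sigma_1\otimes\sigma_2)$ over full-rank states $\sigma_1,\sigma_2$ of the two sides.
\end{definition}

The divergence is nondecreasing in $\alpha$ and tends to the relative entropy as $\alpha\to1$ \cite{MDS13}. So we may restrict to $\alpha\le2$, and the analogue at $\alpha=1$ is the von Neumann mutual information.

An $L$-entangled state has $I_\alpha\le2\log_2L$: let $\sigma_1,\sigma_2$ approach the maximally mixed states on the supports of its marginals. The class with small $I_\alpha$ is far larger. For example, the uniform mixture over any half of the computational basis has $I_\alpha\le1$. There are $2^{\Omega(2^n)}$ such states at constant pairwise trace distance. The class therefore has no short descriptions in trace distance, and by Holevo's bound its tomography needs exponentially many copies. It is compressible nonetheless. The proof uses complex interpolation, which was applied to $D_\alpha$ in \cite{Bei13}.

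\begin{lemma}\label{lem:renyi}
Let $1<\alpha\le2$ and $0<\delta\le1$. If $I_\alpha\le J$ across every cut, then $\rho$ is $(r,\delta)$-compressible with $r=\lceil2^{J+1}(2/\delta)^{\alpha/(\alpha-1)}\rceil$.
\end{lemma}

\begin{proof}
Fix a cut and choose $\sigma=\sigma_1\otimes\sigma_2$ with $D_\alpha(\rho\|\sigma)\le J+1$. Let $R=\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}$, and define $\lambda>0$ by $\lambda^{\alpha-1}\Tr R^\alpha=\delta/2$. Then
\begin{equation}\label{eq:lambda}
1/\lambda\le2^{J+1}(2/\delta)^{1/(\alpha-1)},\qquad\text{so}\qquad r\ge2/(\delta\lambda).
\end{equation}
On the strip $1/2\le\re z\le1$ consider
\[
\Gamma(z)=\lambda^{\alpha z-1}\,\sigma^{(1-z)/2}R^{\alpha z}\sigma^{(1-z)/2},
\]
where powers of $R$ vanish on its kernel. This function is bounded and analytic, and $\Gamma(1/\alpha)=\rho$. Imaginary powers of $\sigma$ are unitary, so
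\begin{align*}
\|\Gamma(z)\|_1&=\lambda^{\alpha-1}\Tr R^\alpha=\delta/2&&\text{if }\re z=1,\\
\|\sigma^{-1/4}\Gamma(z)\sigma^{-1/4}\|_2^2&=\lambda^{\alpha-2}\Tr R^\alpha=\delta/(2\lambda)&&\text{if }\re z=1/2 .
\end{align*}
By the Poisson formula for the strip, $\Gamma(1/\alpha)$ is the average of $\Gamma$ under a probability measure on the two boundary lines (a point mass if $\alpha=2$). Separating the two lines gives
\[
\rho=\Delta+\sigma^{1/4}T\sigma^{1/4},\qquad\|\Delta\|_1\le\delta/2,\qquad\|T\|_2^2\le\delta/(2\lambda).
\]

Take contractions $A_1,\dots,A_p$ and $B_1,\dots,B_q$. By Lemma~\ref{lem:trace}, the contribution of $\Delta$ to their table has trace norm at most $(\delta/2)\sqrt{pq}$. Write $T=\sum_l s_l\,C_l\otimes C'_l$ with $s_1\ge s_2\ge\dots\ge0$, where the families $(C_l)$ and $(C'_l)$ are Hilbert--Schmidt orthonormal. The contribution of $T$ is the matrix $U\operatorname{diag}(s)V^{\mathsf T}$, where
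\[
U_{il}=\Tr\big(C_l\,\sigma_1^{1/4}A_i\sigma_1^{1/4}\big),\qquad V_{jl}=\Tr\big(C'_l\,\sigma_2^{1/4}B_j\sigma_2^{1/4}\big).
\]
H\"older's inequality gives $\|\sigma_1^{1/4}A_i\sigma_1^{1/4}\|_2\le1$, so Bessel's inequality gives $\|U\|_2\le\sqrt p$. In the same way $\|V\|_2\le\sqrt q$. Discarding the terms with $l>r$ leaves a matrix of rank at most $r$, and changes the table by at most $s_{r+1}\sqrt{pq}$ in trace norm. By \eqref{eq:lambda},
\[
s_{r+1}^2\le\|T\|_2^2/r\le\delta^2/4 .
\]
The two errors add up to at most $\delta\sqrt{pq}$.
\end{proof}

\begin{theorem}\label{thm:main}
\textit{(Main theorem)} Let $1<\alpha\le2$, and let $\rho$ be any $n$-qubit state with $I_\alpha\le J$ across each of the $n-1$ cuts. Then the conclusions of Theorem~\ref{thm:general} hold under $\Mm_D$, with
\[
K=256^D,\qquad r=\Big\lceil2^{J+1}\big(256n^2K^3/\eps\big)^{\alpha/(\alpha-1)}\Big\rceil .
\]
For Pauli strings one may take $K=1$. In particular, for every fixed $\alpha>1$, states with $I_\alpha=O(\log n)$ are efficiently learnable from splices under $\Mm_{O(\log n)}$.
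\end{theorem}

\begin{proof}
Lemma~\ref{lem:circuit} gives the width. The tolerance $\delta=\eps/(128n^2K^3)$ in Theorem~\ref{thm:general} does not involve $r$. We may therefore fix it first and take $r$ from Lemma~\ref{lem:renyi}. For fixed $\alpha$ and $J,D=O(\log n)$, the quantities $K$, $r$, $k_*$ and $1/\nu$ are all $\poly(n,1/\eps)$. The last claim follows from part (b) of Theorem~\ref{thm:general}, applied with $\eps/2$ and with $\min(\alpha,2)$.
\end{proof}

Scalet, Alhambra, Styliaris and Cirac \cite{SASC21} proved area laws of this type for thermal states, and asked whether such laws guarantee an efficient tensor network approximation. We do not construct a tensor network, but we do obtain a short description that simulates every low Schmidt rank measurement.

\begin{corollary}
Fix $\alpha>1$ and let $J,D=O(\log n)$. For each $0<\eps\le1$, every state with $I_\alpha\le J$ across all cuts has a description of $\poly(n,1/\eps)$ bits from which $\Tr(\rho O)$ can be computed to within $\eps$, in time $\poly(n,1/\eps)$, for all $O\in\Mm_D$.
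\end{corollary}

\begin{proof}
Keep appending to $S$ any $O\in\Mm_D$ with $|v_S(O)-f(O)|>\eps/2$. By Lemmas~\ref{lem:count} and~\ref{lem:renyi}, none remains after at most $k_*$ steps. Record $S$ and the values of its splices to within $\nu$, and evaluate $h_S$.
\end{proof}

The exponent in Theorem~\ref{thm:main} diverges as $\alpha\to1$. To show that the endpoint is hard we use the \emph{local pseudorandom generator assumption}, in the form stated in \cite{DV21}. It says that for every constant $c>1$ there are a constant $d$ and a predicate $g:\{0,1\}^d\to\{0,1\}$ with the following property. Draw a uniform $s\in\{0,1\}^N$, and $N^c$ independent uniform $d$-tuples $e=(i_1,\dots,i_d)$ of distinct indices. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits $g(s_{i_1},\dots,s_{i_d})$ from uniform bits with advantage above $1/3$.

\begin{theorem}\label{thm:vn}
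Under the local pseudorandom generator assumption, states with von Neumann mutual information at most $1$ across every bipartition are not efficiently learnable from splices under Pauli strings. This holds even if all values are exact.
\end{theorem}

The proof is in the Appendix. Theorems~\ref{thm:nostate} and~\ref{thm:vn} concern learners whose data are examples and their splices. They make no claim about learners that can perform arbitrary measurements.

\appendix
\section*{Appendix}

We use the theorem of Valiant and Vazirani \cite{VV86} in the following form. If a polynomial-time algorithm finds the satisfying assignment of every CNF formula that has exactly one, then $\mathsf{NP}=\mathsf{RP}$. In each reduction we stop the learner if it exceeds its time bound.

The first proof combines a one-qubit version \cite{AMP02,CKP13} of Barrington's theorem \cite{Bar89} with the repeated-input encoding used for automata in \cite{KV94}.

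\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $\varphi$ be a formula of depth $d$ on $w\in\{0,1\}^N$, built from NOT gates and binary AND gates. We claim that, up to a phase, $X^{\varphi(w)}$ is a product of fixed one-qubit gates and at most $\ell=4^d$ gates of the form $X^{w_i}$. This is clear for variables and constants, and a negation costs one fixed $X$. For a conjunction, let $H$ be the Hadamard gate and use
\[
X^aH^bX^aH^b=(-iY)^{ab}\qquad(a,b\in\{0,1\}).
\]
Both $H$ and $Y$ are conjugate to $X$ by Clifford+$T$ unitaries, so the claim follows by induction.

Take $n=1+\ell N$ and $|\psi_w\rangle=|0\rangle|w\rangle^{\otimes\ell}$. Move the first qubit to line $n$ by successive swaps of adjacent lines. When it passes the appropriate bit in the $j$th copy of $w$, apply to it the $j$th gate $X^{w_i}$, as a CNOT merged with that swap. Apply the fixed gates to it in between. Finally apply $X$ and measure line $n$. Each line meets at most two two-qubit gates. We obtain $O_\varphi\in\Mm_2$ with
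\[
O_\varphi|\psi_w\rangle=(2\varphi(w)-1)|\psi_w\rangle .
\]

(a) Let $\varphi$ be a CNF formula with unique solution $s$, written with logarithmic depth. The examples are $Z_1$, the operators $Z_iZ_{i'}$ comparing each bit of a later copy with the same bit of the first copy, and $O_\varphi$. There are at most $n$ of them, and on $|\psi_s\rangle$ all have label $1$.

The examples other than $O_\varphi$ commute, and their joint $+1$ eigenspace is spanned by the states $|\psi_w\rangle$. Its projector commutes with $(\id+O_\varphi)/2$, and the product of the two projectors is $|\psi_s\rangle\langle\psi_s|$. Run the learner with $\eta=1/(2n)$. Each example has outcome $-1$ on $\sigma$ with probability at most $\eta/2$, so a union bound gives $\langle\psi_s|\sigma|\psi_s\rangle\ge3/4$. The numbers $\Tr(\sigma Z_i)$ then have modulus at least $1/2$, and their signs reveal $s$.

(b) Let $g_s(u)$ be a one-bit pseudorandom function with key $s$, computed in logarithmic depth. Fixing the input $u$ gives a formula $\varphi_u$ in the key, with a depth bound independent of $u$. On the state $|\psi_s\rangle$, the measurement $O_{\varphi_u}$ has label $2g_s(u)-1$. Draw $u$ uniformly and run the learner with $\eps=1/2$ and $\gamma=\beta=1/20$. The sign of its rule predicts $g_s$ on a fresh input with probability at least $9/10$, contradicting pseudorandomness.
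\end{proof}

For the other two theorems we encode the examples so that their splices reveal nothing new, in the spirit of \cite{AK95}. For a bit string $u$, write $Z^u=\bigotimes_iZ^{u_i}$. Call $u$ \emph{tripled} if it has the form $(x,x,x)$.

\begin{lemma}\label{lem:triple}
A splice of $Z^{(x,x,x)}$ with $Z^{(x',x',x')}$ is one of these two operators, or is $Z^u$ with $u$ not tripled, or has exactly one factor $X$ or $Y$.
\end{lemma}

\begin{proof}
If the inserted Pauli operator is $\id$ or $Z$, the splice is some $Z^u$. The first block of $u$ is $x$ or its last block is $x'$. If $u$ is tripled, it therefore equals $(x,x,x)$ or $(x',x',x')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nostate}]
Write a uniquely satisfiable formula as a circuit of AND and NOT gates. Let $s\in\{0,1\}^N$ list the values of its inputs and gates on the satisfying assignment. We use variables $c=(c_0,\dots,c_N)$ in $\F_4=\{0,1,\omega,\omega^2\}$, and constraints $\ell(c)\ne0$ with $\ell$ linear.

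The forms $c_0$, $c_i+\omega c_0$ and $c_i+\omega^2c_0$ force $c=c_0\cdot(1,w)$ with $c_0\neq0$ and $w$ Boolean. Represent $w_i$ by $c_i$ and its negation by $c_i+c_0$. For such literals, $p+\omega p'\ne0$ says that at least one of $p,p'$ is true. Also $p+\omega p'+\omega^2p''\ne0$ says that $p,p',p''$ are not all equal. A NOT gate is expressed by two clauses of size two. A gate $w_k=w_i\wedge w_j$ is expressed by $\neg w_k\vee w_i$ and $\neg w_k\vee w_j$, with the condition that $w_i,w_j,\neg w_k$ are not all equal. Finally require the output variable to be nonzero. These $O(N)$ constraints have exactly three solutions, the nonzero multiples of $(1,s)$.

Write each field element as two bits. For each constraint $\ell$, the three nonzero $\F_2$-linear functionals of $\ell(c)$ are parities $x\cdot c$. The three signs $(-1)^{x\cdot c}$ sum to $3$ if $\ell(c)=0$, and to $-1$ otherwise. Each sign averages to $-1/3$ over the three solutions. On $n=6(N+1)$ qubits, take as examples all the resulting $Z^{(x,x,x)}$, with label $-1/3$. There are $m=O(n)$ of them. Give the value $0$ to every splice that is not itself an example.

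We must show that a slightly entangled state has these values. For a string $z=(z_1,z_2,z_3)$ put $\pi(z)=z_1+z_2+z_3$. The orthogonal complement of $\ker\pi$ is the set of tripled strings. So a string $u$ that is not tripled has inner product $1$ with half of $\ker\pi$. Only $O(n^3)$ such strings occur as splices. Choosing generators greedily, we find a subspace $V\subseteq\ker\pi$ of size $O(n^3)$ that is orthogonal to none of them.

Let $|\psi\rangle$ be the uniform superposition of the strings $(c,0,0)+v$, for $c$ a solution and $v\in V$. It has $3|V|$ terms, so it is $O(n^3)$-entangled. Each example has value $-1/3$. Each splice $Z^u$ with $u$ not tripled has value $0$, by averaging over $V$. No two strings in the support differ in exactly one bit. Indeed, nonzero elements of $\ker\pi$ have weight at least two, and distinct solutions differ both in $c_0$ and in the output variable. So splices with one factor $X$ or $Y$ also have value $0$. By Lemma~\ref{lem:triple} all the data are correct.

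Run the learner with $\eta=1/m$. Imagine measuring $\sigma$ in the computational basis and setting $c=\pi(z)$. Each of the $m/3$ constraints fails with probability at most $3\eta/4$, so $c$ is a solution with probability at least $3/4$. Thus $\Pr[c_i=0]$ is at least $3/4$ if $s_i=0$, and at most $1/4$ otherwise. This probability is an affine function of three Pauli expectation values of $\sigma$. The second algorithm of Definition~\ref{def:states} therefore reveals $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vn}]
Suppose there is a learner that uses at most $(n/\eps)^a$ examples when $\gamma=\beta=1/20$, for a positive integer $a$. Take $d$ and $g$ from the assumption with $c=2a+1$. Put $n=3dN$, $\theta=1/(2^dn)$ and $\eps=\theta/3$. The learner uses $O(N^{2a})$ examples, which is fewer than $N^c$ for large $N$.

Following \cite{DV21}, encode a tuple $e=(i_1,\dots,i_d)$ by the array $x(e)\in\{0,1\}^{d\times N}$ that has ones exactly at the positions $(j,i_j)$. Let $O_e=Z^{(x(e),x(e),x(e))}$. For a secret $s$ and each $b\in\{0,1\}^d$, define the subspace
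\[
V_b=\{(x,x,x):\ x_{j,i}=0\text{ whenever }s_i\ne b_j\}.
\]
Let $\rho_b$ be the uniform mixture of the basis states in $V_b^\perp$. Then $\Tr(\rho_bZ^u)$ is $1$ for $u\in V_b$, and $0$ otherwise. Put
\[
\rho=(1-p)\frac{\id}{2^n}+\theta\sum_{b:\,g(b)=1}\rho_b,\qquad p=\theta\,|g^{-1}(1)|\le\frac1n .
\]
By concavity the entropy of $\rho$ is at least $(1-p)n\ge n-1$. Its mutual information across any bipartition is therefore at most $1$.

The tripled string of $x(e)$ lies in $V_b$ exactly when $b=(s_{i_1},\dots,s_{i_d})$. Hence
\[
f(O_e)=\theta\,g(s_{i_1},\dots,s_{i_d}).
\]
The state is diagonal, and $f(Z^u)=0$ whenever $u$ is not tripled. By Lemma~\ref{lem:triple}, every splice is either an example or has value $0$. So all splice values can be computed from the labels.

A distinguisher multiplies its challenge bits by $\theta$ and uses them as labels, holding back the last tuple $e$. It runs the learner and accepts if $h(O_e)/\theta$ is within $1/3$ of the last bit. For pseudorandom bits it accepts with probability at least $(19/20)^2>9/10$. For uniform bits it accepts with probability at most $1/2$. The advantage exceeds $1/3$, contradicting the assumption.
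\end{proof}

\end{document}
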